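# The Price of Switching: Sharp Growth of Transportation Constants for Stable Random Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trajectory of a stable linear system with Gaussian noise satisfies a Euclidean transport-entropy inequality whose constant does not depend on the number $N$ of samples. We determine how much of this survives state-dependent switching between modes of norm at most $\gamma<1$. Up to logarithmic factors, the worst-case constant is $N^{\gamma^2/(1+\gamma^2)}$. The upper bound needs no continuity of the dynamics. It is attained by a scalar two-mode system whose stationary distribution is exactly Gaussian. For independent samples from the stationary distribution, the sharp exponent is given by the same formula with $(2\gamma^2-1)_+$ in place of $\gamma$. Polynomial growth also occurs under logarithmically quantized feedback, whereas finitely many convex switching regions cost at most a power of $\log N$.

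## 1. Introduction

**Motivation.** Naeem and Pajic (2022a) study transport-entropy (T-E) inequalities for stable switched linear dynamical systems (SLDSs). Using an exponential Lyapunov function, they obtain one for the stationary distribution. On trajectories they work with an $\ell^1$ metric, and remark that the $\ell^2$ metric would call for a constant independent of $N$, which is hard to verify.

The $\ell^2$ inequality is valuable because it reaches far beyond empirical averages. For example, it covers the singular values of the data matrix and the quadratic Wasserstein distance from the empirical measure to a fixed law. Gaussian integrability alone bounds its constant by $\mathcal O(N)$, while linear systems achieve $\mathcal O(1)$. We ask what the true order is for an SLDS. The answer is a power of $N$ that varies continuously with the stability margin.

**Related work.** Constants independent of $N$ are known for Wasserstein-contractive kernels and stable linear systems (Djellout, Guillin and Wu, 2004; Blower and Bolley, 2006). Without contraction, Dedecker and Gouëzel (2015) prove a bounded-differences inequality for geometrically ergodic chains, and Naeem and Pajic (2022b) treat empirical averages by operator methods. These results do not determine the Euclidean constant of a switched system.

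For independent samples, a bounded constant is equivalent to Talagrand's inequality $T_2$ (Gozlan, 2009). For convex test functions, the sharp dependence on $N$ was found by Huang and Tikhomirov (2023). Our stationary distributions are Gaussian mixtures. Wang and Wang (2016) prove a log-Sobolev inequality for such mixtures when the mixing measure has light enough tails.

The closest earlier work is by Block, Jia, Polyanskiy and Rakhlin (2022). They show that $T_2$ can fail beyond the Wang–Wang threshold, and they find the rate of convergence of smoothed empirical measures on the line. After a change of parameters, their exponent is the one in our Theorem 12, whose lower bound adapts their idea of a mixing measure with large gaps. We know of no precedent for the exponent along a trajectory.

Our proofs use several classical ideas: weak Poincaré inequalities (Röckner and Wang, 2001) and their tensorization for product measures (Barthe, Cattiaux and Roberto, 2005), two-level concentration (Bobkov and Ledoux, 1997), splitting (Nummelin, 1978), and canonical paths (Jerrum and Sinclair, 1989).

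**Notation.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$ and on $(\mathbb R^n)^N$. The closed ball of radius $r$ in $\mathbb R^n$ is $\mathcal B_r$, and $\chi$ denotes an indicator. We put $\mu(f)=\int f\,d\mu$, $\operatorname{osc}f=\sup f-\inf f$ and $\operatorname{Ent}_\mu g=\mu(g\log g)-\mu(g)\log\mu(g)$. The *transportation constant* $\mathsf C(\mu)$ is the least number such that
$$\mathcal W_1(\mu,\nu)\le\sqrt{2\,\mathsf C(\mu)\operatorname{Ent}(\nu\|\mu)}\qquad\text{for all }\nu,$$
where $\mathcal W_1$ is the Wasserstein distance for the Euclidean metric.

### 1.1 Problem Statement

Consider the system
$$X_{t+1}=F(X_t)+w_{t+1},\qquad w_t\ \text{i.i.d. }\mathcal N(0,I_n),\tag{1}$$
with $X_0$ deterministic. Throughout, $F$ is Borel and, for some $\gamma\in(0,1)$ and $L,\varrho<\infty$,
$$|F(x)|\le\gamma|x|\ \text{ if }|x|>\varrho,\qquad |F(x)|\le L|x|\ \text{ if }|x|\le\varrho.\tag{2}$$
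This includes the SLDSs of Naeem and Pajic (2022a), where $F(x)=A_jx$ on the $j$-th region of a finite Borel partition.

Let $P$ be the transition kernel, $p(x,y)\le1$ its density, $\mu_\pi$ the stationary distribution, and $\mu^N$ the law of $(X_1,\dots,X_N)$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $n,\gamma,L,\varrho,|X_0|$. We address three questions.

- How fast can $\mathsf C(\mu^N)$ grow?
- How much is gained by drawing independent samples from $\mu_\pi$ instead?
- Does the shape of the switching regions matter?

### 1.2 Contribution and Main Results

Set
$$\theta(s)=\frac{s^2}{1+s^2},\qquad \bar\gamma=(2\gamma^2-1)_+ .$$

- *Single trajectory.* Every system satisfying (2) has $\mathsf C(\mu^N)\le CN^{\theta(\gamma)}\log^CN$ (Theorem 6). One fixed SLDS with modes $\pm\gamma I_n$ has $\mathsf C(\mu^N)\ge cN^{\theta(\gamma)}\log^{-3}N$ for all large $N$ (Theorem 8).
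- *Independent samples.* The sharp exponent for $\mathsf C(\mu_\pi^{\otimes N})$ is $\theta(\bar\gamma)$ (Theorem 12). It is always smaller than $\theta(\gamma)$, and it vanishes exactly when $\gamma\le1/\sqrt2$.
- *Geometry.* Logarithmic quantizers produce polynomial growth (Corollary 9). Finitely many convex regions do not, even if $F$ has unbounded jumps (Theorem 10).

**Outline of paper.** Section 2 reduces concentration of the whole trajectory to a weak Poincaré inequality for short bridges. Section 3 proves that inequality and the matching lower bound, and gives the two applications. Section 4 treats independent samples.

## 2. From Bridges to Trajectories via Tensorization

### 2.1 Preliminaries

We use the following standard facts. See Ledoux (2001) for (F1), (F2), Herbst's argument and tensorization of entropy.

**(F1)** If every 1-Lipschitz $f$ satisfies $\mu(f>\operatorname{med}f+r)\le Ce^{-r^2/v}$ for all $r>0$, then $\mathsf C(\mu)\le C'v$. Also, $\mathsf C$ does not increase under 1-Lipschitz maps. Both follow from Bobkov and Götze (1999). In particular, $\mathsf C(\mu^N)$ is nondecreasing in $N$.

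**(F2)** (Marton's argument.) If $\mu(A),\mu(A')\ge1/4$, then $\operatorname{dist}(A,A')^2\le12\,\mathsf C(\mu)$.

**(F3)** (Rogozin, 1961.) Independent integer-valued variables $W_j$ satisfy
$$\max_i\mathbb P\Big(\sum_jW_j=i\Big)\le C\Big(\sum_j\big(1-\max_i\mathbb P(W_j=i)\big)\Big)^{-1/2}.$$

**(F4)** The function $\Psi(u,v)=(u-v)(\log u-\log v)$ is jointly convex, and $\Psi(e^a,e^b)\le e^{\max(a,b)}(a-b)^2$. If $G'$ is an independent copy of $G>0$, Jensen's inequality gives $\operatorname{Ent}G\le\frac12\mathbb E\Psi(G,G')$.

With $V(x)=|x|$ and $K_0=L\varrho+\sqrt n$, we have $PV\le\gamma V+K_0$. Fix the ball
$$S=\mathcal B_{r_0},\qquad r_0=\max\{2,\ \varrho,\ |X_0|,\ 4K_0/(1-\gamma)\}.$$
Outside $S$, one step contracts $V$ in expectation by the factor $(1+\gamma)/2$. The same holds for $|x|+|y|$ outside $S\times S$, for two independent copies of the chain. Hence the return times to $S$ and to $S\times S$ have exponential tails, uniformly over starting points in these sets.

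The drift inequality, the Gaussian noise and Harris' theorem (Hairer and Mattingly, 2011) also give
$$P^t(x,S)\ge c\quad(x\in S),\qquad \|P^t(x,\cdot)-\mu_\pi\|_{TV}\le C(1+|x|)e^{-ct}.\tag{3}$$

Let $\nu$ be the image of $\mu_\pi$ under $F$, so that $\mu_\pi=\nu*\mathcal N(0,I_n)$. The density $f_\pi$ of $\mu_\pi$ is at least $c$ on $S$. By (2), $\nu(\mathcal B_{1/R})\ge cR^{-n}$ for $R\ge2$. Therefore
$$f_\pi(y)\ge cR^{-n}e^{-|y|^2/2}\qquad(|y|\le2R).\tag{4}$$

**Lemma 1.** *For every starting point in $S$, every $t$, every $R\ge2$ and every finite set $I$ of times,*
$$\mathbb P(|X_t|>R)\le CR^{n+2}e^{-(1-\gamma^2)R^2/2},\tag{5}$$
$$\mathbb E\exp\Big(c\sum_{t\in I}|X_t|^2\Big)\le e^{C|I|}.\tag{6}$$
*Both bounds also hold for independent samples from $\mu_\pi$.*

*Proof.* We may assume $R\ge r_0$. Decomposing at the last visit to $S$ gives
$$\mathbb P(|X_t|>R)\le\sum_{j\ge1}\sup_{y\in S}\mathbb P_y\big(X_1,\dots,X_{j-1}\notin S,\ |X_j|>R\big).$$
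The $j$-th term is at most $Ce^{-cj}$. Since $|m+w_1|$ is stochastically increasing in $|m|$, it is also at most $\mathbb P(|U_j|>R)$, where $U_{i+1}=\gamma U_i+w_{i+1}$ and $\gamma|U_0|=\sup_S|F|$.

The chain $U$ is reversible for $\mathcal N(0,(1-\gamma^2)^{-1}I_n)$, and its transition densities are at most 1. So the density of $U_j$ relative to this Gaussian is at most $C$, and $\mathbb P(|U_j|>R)\le CR^ne^{-(1-\gamma^2)R^2/2}$. Use this bound for $j\le CR^2$ and the exponential bound for larger $j$. This proves (5).

Next, $|X_t|\le C+\sum_{u\le t}\gamma^{t-u}|w_u|$. By Cauchy–Schwarz,
$$\sum_{t\in I}|X_t|^2\le C|I|+\sum_u\alpha_u|w_u|^2,$$
with deterministic weights $0\le\alpha_u\le C$ and $\sum_u\alpha_u\le C|I|$. This gives (6). Letting $t\to\infty$ gives the statements for $\mu_\pi$. ∎

### 2.2 A Two-Level Criterion for the T-E Inequality

**Definition 2.** A function $h$ on $(\mathbb R^n)^N$ is *$(a,b)$-Lipschitz* if it is $a$-Lipschitz for the Euclidean metric and changes by at most $b$ when one of its $N$ arguments is changed arbitrarily.

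**Proposition 3.** *Let $N\ge3$ and $K\ge1$, and let $\mu$ be a law on $(\mathbb R^n)^N$ satisfying (6). Suppose that*
$$\operatorname{Ent}_\mu e^h\le(Ka^2+K^2b^2)\,\mu(e^h)\tag{7}$$
*for every $(a,b)$-Lipschitz $h$ with $b\le1/K$. Then $\mathsf C(\mu)\le CK\log N$.*

*Proof.* Let $f$ be 1-Lipschitz and fix a real $k\ge16K$. Let $\Omega$ be the set of $x$ such that $\sum_{t\in I}|x_t|^2\le C_1k\log N$ whenever $|I|\le2k$. There are at most $(N+1)^{2k}$ such sets $I$. So (6) gives $\mu(\Omega^c)\le e^{-k}$ if $C_1$ is large. The set $A=\Omega\cap\{f\le\operatorname{med}f\}$ then has measure at least $1/4$.

Define
$$h(x)=\inf_{y\in A}\ \min_{I\subset\{1,\dots,N\}}\Big(|(x-y)_{I^c}|+\frac{|I|}{\sqrt k}\Big).$$
This function is $(1,k^{-1/2})$-Lipschitz and vanishes on $A$. By (7) and Herbst's argument,
$$\mu\big(e^{\lambda(h-\mu(h))}\big)\le e^{2K\lambda^2}\qquad\text{for }|\lambda|\le\sqrt k/K.$$
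Taking $\lambda=\pm\sqrt k/(4K)$ shows that each of the events $\{\pm(h-\mu(h))\ge\sqrt k\}$ has measure at most $e^{-k/(8K)}<1/4$. Hence $\mu(h)<\sqrt k$, and $\mu(h\ge2\sqrt k)\le e^{-k/(8K)}$.

If $x\in\Omega$ and $h(x)<2\sqrt k$, there are $y\in A$ and $|I|\le2k$ with $|(x-y)_{I^c}|\le2\sqrt k$. Both points lie in $\Omega$, so $|x-y|\le C\sqrt{k\log N}$. Thus
$$\mu\big(f>\operatorname{med}f+C\sqrt{k\log N}\big)\le e^2e^{-k/(8K)}.$$
This bound is trivial for $k<16K$, so (F1) applies. ∎

### 2.3 Tensorization over Bridges

For $k\ge2$ and $x_0,x_k\in S$, the *bridge of length $k$* is the law $\mathbb B$ of $(x_1,\dots,x_{k-1})$ with density
$$Z^{-1}\chi_S(x_{k-1})\prod_{u=1}^kp(x_{u-1},x_u).$$
Put $p_*=\inf_{S\times S}p\ge c$. By (3), $c\le Z\le1$. If $\mathbb F$ is the law of the first $k-1$ steps of the chain started at $x_0$, then
$$c\,\chi_S(x_{k-1})\,\mathbb F\le\mathbb B\le C\,\mathbb F.\tag{8}$$

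**Proposition 4.** *There is $c_0>0$ with the following property. Let $\ell\ge2$, and suppose that every bridge of length at most $\ell$ satisfies*
$$\operatorname{Var}_{\mathbb B}G\le\beta\,\mathbb B(|\nabla G|^2)+s\,(\operatorname{osc}G)^2\tag{9}$$
*for all bounded Lipschitz $G$. Then every $(a,b)$-Lipschitz $h$ with $b\le c_0/\ell$ satisfies*
$$\operatorname{Ent}_{\mu^N}e^h\le C\Big[\ell^2\beta a^2+N\big(\ell^3s+e^{-c_0\ell}\big)b^2\Big]\mu^N(e^h).$$

*Proof.* Run the chain for all time, with natural filtration $(\mathcal F_t)$. Regard $g=e^h$ as a function of the infinite path.

*Step 1: a coupling.* Fix $t$ and work on $\{X_t\in S\}$. Let $Y$ agree with $X$ up to time $t$ and continue independently. Take independent uniform variables $\xi_u$ on $[0,1]$. Let $T$ be the first $u\ge t+2$ such that
$$X_{u-1},Y_{u-1},X_u,Y_u\in S\quad\text{and}\quad\xi_u\le\frac{p_*^2}{p(X_{u-1},X_u)\,p(Y_{u-1},Y_u)}.$$
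Each visit of the pair to $S\times S$ after time $t$ is followed by such a success with probability $p_*^2\operatorname{vol}(S)^2$. Since return times have exponential tails,
$$\mathbb P(T\ge t+k\mid\mathcal F_t)\le Ce^{-ck}.\tag{10}$$

Let $X'$ follow $Y$ before time $T$ and $X$ from time $T$ on. Given $T$ and both paths up to $T-1$, the pair $(X_T,Y_T)$ is uniform on $S\times S$. Under this conditioning, $X'$ and $Y$ therefore have the same law.

*Step 2: decomposing the entropy.* Put $\sigma_t=\min\{u\ge t:X_u\in S\}$ and $M_t=\mathbb E[g\mid\mathcal F_{\sigma_t}]$. Then $M_0=\mathbb Eg$, $M_N=g$, and $M_{t+1}=M_t$ unless $X_t\in S$. By the chain rule and (F4),
$$\operatorname{Ent}g\le\frac12\sum_{t=0}^{N-1}\mathbb E\big[\chi_S(X_t)\,\Psi(M_{t+1}(X),M_{t+1}(Y))\big].$$

Let $\mathcal H$ be generated by $X$ and $Y$, each stopped at its own first visit to $S$ after $t$. Both visits occur by time $T-1$. So Step 1 gives $\mathbb E[g(X')\mid\mathcal H]=M_{t+1}(Y)$, while $\mathbb E[g(X)\mid\mathcal H]=M_{t+1}(X)$. Convexity of $\Psi$ yields
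$$\operatorname{Ent}g\le\frac12\sum_{t=0}^{N-1}\sum_{k\ge2}\mathbb E\big[\chi_{\{X_t\in S,\ T=t+k\}}\Psi(g(X),g(X'))\big].\tag{11}$$

*Step 3: bounding one term.* Let $\Lambda=\{t+1,\dots,t+k-1\}$. The event in (11) is contained in $E=\{X_t,X_{t+k-1},X_{t+k}\in S\}$. Condition on $E$ and on $(X_u)_{u\notin\Lambda}$. Then $(X_\Lambda,Y_\Lambda)$ has law $\mathbb B\otimes\mathbb F$.

On $\{T=t+k\}$, the path $X'$ is $X$ with $X_\Lambda$ replaced by $Y_\Lambda$. As a function of these coordinates, $h$ has oscillation at most $bk$. Hence
$$\Psi(g(X),g(X'))\le e^{bk}\,\mathbb B(g)\,(h(X)-h(X'))^2.$$

Suppose $k\le\ell$. Since $Y_{t+k-1}\in S$ on $\{T=t+k\}$, (8) and (9) bound the conditional expectation of the term by
$$C\,\mathbb B(g)\operatorname{Var}_{\mathbb B}h\le C\beta\,\mathbb B(g|\nabla_\Lambda h|^2)+Cs\ell^2b^2\,\mathbb B(g).$$

Suppose $k>\ell$. The event $\{T\ge t+k\}$ depends only on $X_\Lambda,Y_\Lambda,\xi_\Lambda$. So (8) and (10) give the bound $Cb^2k^2e^{(b-c)k}\,\mathbb B(g)$.

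Now take expectations and sum over $t$ and $k$. Each time index lies in at most $\ell^2$ windows with $k\le\ell$, and $|\nabla h|\le a$. For small $c_0$ this proves the claim. ∎

## 3. Concentration from a Single Trajectory: The Case of Discontinuous Dynamics

### 3.1 A Weak Poincaré Inequality and the Upper Bound

Write $Q_R=\{x:\max_u|x_u|\le R\}$. By (5) and (8), we can fix $r_k=C\sqrt{\log k}\ge r_0$ so that $\mathbb B(Q_{r_k})\ge1/2$ for all bridges of length $k$.

The next lemma rests on erasing a path backwards in time. While a state is moved to the origin, its successor already sits near the origin. The discontinuities of $F$ then play no role, and only $|F|$ matters.

**Lemma 5.** *Let $\mathbb B$ be a bridge of length $k$, and let $R\ge r_k$. Let $G$ be bounded and Lipschitz, with conditional mean $m$ on $Q_{r_k}$. Then*
$$\mathbb B\big((G-m)^2\chi_{Q_R}\big)\le(kR)^Ce^{\gamma^2R^2/2}\,\mathbb B(|\nabla G|^2).$$

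*Proof.* Let $x,z$ be independent with law $\mathbb B$. The left side is at most
$$2\,\mathbb E\big[(G(x)-G(z))^2;\ x\in Q_R,\ z\in Q_{r_k}\big].$$
We work on this event. Take $\zeta_1,\dots,\zeta_{k-1}$ uniform on $\mathcal B_{1/R}$, independent of each other and of $x,z$. Consider two kinds of move, each changing one state along a line segment:
$$\begin{aligned}
\text{erase }u:&\quad(x_1,\dots,x_{u-1},\ x_u\to\zeta_u,\ \zeta_{u+1},z_{u+2},\dots,z_{k-1}),\\
\text{write }u:&\quad(x_1,\dots,x_{u-2},\zeta_{u-1},\ \zeta_u\to z_u,\ z_{u+1},\dots,z_{k-1}).
\end{aligned}$$
First erase $k-1$. Then, for $u=k-1,\dots,2$, erase $u-1$ and write $u$. Finally write $1$. These $2(k-1)$ moves lead from $x$ to $z$. The entry with index $k-1$ stays in $S$ throughout.

Fix a move, and let $y$ be the current value of the moving state. The density of $(x_1,\dots,x_j)$ is at most $C\prod_{i\le j}p(x_{i-1},x_i)$. The density of $(z_j,\dots,z_{k-1})$ is at most $C\prod_{i>j}p(z_{i-1},z_i)$.

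Divide the joint density of the variables appearing in the move by the density of $\mathbb B$ at the current configuration. For erasing and writing respectively, the quotient is at most $CR^{2n}$ times
$$\frac{p(x_{u-1},x_u)}{p(x_{u-1},y)\,p(y,\zeta_{u+1})\,p(\zeta_{u+1},z_{u+2})},\qquad
\frac1{p(x_{u-2},\zeta_{u-1})\,p(\zeta_{u-1},y)\,p(y,z_{u+1})}.\tag{12}$$
Here a symbol with index $0$ or $k$ means the fixed endpoint. Factors involving index $-1$ or $k+1$ are omitted.

A factor with both arguments in $\mathcal B_{r_k}$ is at least $k^{-C}$. Moreover, (2) gives
$$|\zeta-F(v)|^2\le\gamma^2|v|^2+C\qquad(|v|\le R,\ |\zeta|\le1/R).\tag{13}$$
So the second fraction in (12) is at most $k^Ce^{\gamma^2R^2/2}$.

For the first fraction, (13) gives $p(y,\zeta_{u+1})\ge ce^{-\gamma^2|y|^2/2}$. This also holds for $u=k-1$, since both arguments then lie in $S$. A convex function on the segment $[x_u,\zeta_u]$ is largest at an endpoint. Using (13) at the endpoint $\zeta_u$, we get
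$$|y-F(x_{u-1})|^2+\gamma^2|y|^2\le|x_u-F(x_{u-1})|^2+\gamma^2R^2+C.$$
Thus the first fraction is also at most $k^Ce^{\gamma^2R^2/2}$.

The squared increment of $G$ along a move is at most $4R^2$ times the average of $|\nabla G|^2$ along it. For $\psi\ge0$ and $\tau\in[0,1]$, a change of variables in the endpoint with the larger coefficient gives
$$\iint_{\mathcal B_R\times\mathcal B_R}\psi((1-\tau)v+\tau v')\,dv\,dv'\le2^n\operatorname{vol}(\mathcal B_R)\int\psi .$$
Apply this in the moving coordinate, with $\psi$ equal to $|\nabla G|^2$ times the density of $\mathbb B$. Each move then has mean squared increment at most $(kR)^Ce^{\gamma^2R^2/2}\,\mathbb B(|\nabla G|^2)$. Cauchy–Schwarz over the moves finishes the proof. ∎

**Theorem 6.** *Under (2), for all $N\ge3$,*
$$\mathsf C(\mu^N)\le C\,N^{\gamma^2/(1+\gamma^2)}\log^CN.$$

*Proof.* By monotonicity we may take $N$ large. Put $R^2=2\log N/(1+\gamma^2)$ and $\ell=\lceil c_0^{-1}\log N\rceil$. Then $R\ge r_\ell$. Outside $Q_R$, bound $(G-m)^2$ by $(\operatorname{osc}G)^2$. Lemma 5, (5) and (8) give (9) with
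$$\beta=(\ell R)^Ce^{\gamma^2R^2/2},\qquad s=C\ell R^{n+2}e^{-(1-\gamma^2)R^2/2}.$$
So $\beta\le N^{\theta(\gamma)}\log^CN$ and $Ns\le N^{2\theta(\gamma)}\log^CN$. By Proposition 4, (7) holds with $K=N^{\theta(\gamma)}\log^CN$. Apply Proposition 3. ∎

### 3.2 Large Jumps and Sharpness

If $F$ has a large jump at a threshold, a typical path cannot be nudged across that threshold and remain typical. The number of exceedances then behaves like a Lipschitz observable, although it is a sum of indicators.

**Proposition 7.** *Let $n=1$, let $R$ be sufficiently large, and put $\delta=1/(4R)$ and $\alpha=\mu_\pi([R,\infty))$. Suppose that, for some $J\ge\gamma R/2$,*
$$|F(x)-F(y)|\ge2J\quad\text{whenever}\quad R-\delta\le x<R\le y\le R+\delta.$$
*Then $\mathsf C(\mu^N)\ge R^{-5}e^{J^2/2}$ for all $N\ge e^{J^2}/\alpha$.*

*Proof.* Asymptotic notation refers to $R\to\infty$. By (2), $J\le CR$. By (4) and (5),
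$$cR^{-2}e^{-R^2/2}\le\alpha\le e^{-cR^2}.\tag{14}$$
By monotonicity it suffices to treat the smaller horizon $N=\lfloor e^{J^2}/(\alpha R^3)\rfloor$. Counting times $1\le t<N$, define
$$W=\#\{t:x_t\ge R\},\qquad D=\#\{t:|x_t-R|\le\delta,\ |x_{t+1}-F(x_t)|>J-\delta\}.$$

*Step 1: $D$ is small.* For $m\ge-R$, we have $\mathbb P(m+w_1\ge R-\delta)\le C\,\mathbb P(m+w_1\ge R)$. For $m<-R$, the left side is at most $\alpha$, by (14). Integrating against $\nu$ gives $\mu_\pi([R-\delta,\infty))\le C\alpha$. With (3), this yields
$$\mathbb ED\le C(N\alpha+1)e^{-(J-\delta)^2/2}\le CR^{-3}e^{J^2/2}.\tag{15}$$

*Step 2: $W$ fluctuates.* By (3) and (14), we can choose $\ell=\lceil CR^2\rceil$ so that, for all $t\ge\ell$, the law of $(X_t,X_{t+\ell},X_{t+2\ell})$ is within $\alpha^2$ of $\mu_\pi^{\otimes3}$ in total variation.

Consider the open blocks $(2j\ell,(2j+2)\ell)$, $j\ge1$, that end before $N$. There are at least $N/(3\ell)$ of them. Condition on all states outside these blocks. The contributions $W_j$ of the blocks to $W$ become independent, and the law of each depends only on the two endpoint states.

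Let $u_j$ be the conditional probability that the midpoint state is at least $R$. Testing the total variation bound against the sign of $u_j-\alpha$, which is a function of the endpoints, gives $\mathbb E|u_j-\alpha|\le2\alpha^2$. Also $\mathbb P(W_j\ge1)\le4\ell\alpha$. So, outside an event of probability $4\alpha+8\ell\alpha=o(1)$, the conditional probability of $\{W_j\ge1\}$ lies in $[\alpha/2,1/2]$.

With probability $1-o(1)$, this holds for at least half of the blocks. In that case (F3) bounds every conditional atom of $W$ by
$$C(N\alpha/\ell)^{-1/2}\le CR^{5/2}e^{-J^2/2}.$$
Let $m$ be a median of $W$, and put $k=cR^{-5/2}e^{J^2/2}$ with $c$ small. Then $\mathbb P(m\le W<m+3k)\le1/8+o(1)$. By (15), $\mathbb P(D>k)=o(1)$. Therefore both sets
$$A=\{W\le m,\ D\le k\},\qquad A'=\{W\ge m+3k,\ D\le k\}\tag{16}$$
have measure at least $1/4$.

*Step 3: the sets are far apart.* Let $x\in A$ and $x'\in A'$. There are at least $k$ times $t$ with $x_t<R\le x'_t$ that are counted by neither $D(x)$ nor $D(x')$. At such a time, either $x'_t-x_t\ge\delta$, or both states lie within $\delta$ of $R$. In the second case,
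$$|x_{t+1}-x'_{t+1}|\ge2J-2(J-\delta)=2\delta.$$
Hence $|x-x'|^2\ge k\delta^2/2$. By (F2), $\mathsf C(\mu^N)\ge cR^{-9/2}e^{J^2/2}$, which suffices for large $R$. ∎

**Theorem 8.** *Let $x^{(1)}$ be the first coordinate of $x\in\mathbb R^n$, and consider the two-mode SLDS*
$$F(x)=(-1)^{\lfloor(x^{(1)})^2\rfloor}\,\gamma x .$$
*Its stationary distribution is $\mathcal N(0,(1-\gamma^2)^{-1}I_n)$. For all large $N$,*
$$\mathsf C(\mu^N)\ge c\,N^{\gamma^2/(1+\gamma^2)}\log^{-3}N.$$

*Proof.* Multiplication by a sign that is an even function of $x$ preserves every centrally symmetric law. This identifies $\mu_\pi$. The first coordinate evolves autonomously, so by (F1) we may take $n=1$.

For $R=\sqrt j$ with $j$ a large integer, Proposition 7 applies with $J=\gamma(R-\delta)$. Since $\alpha\ge cR^{-1}e^{-(1-\gamma^2)R^2/2}$, we have
$$e^{J^2}/\alpha\le C_2Re^{(1+\gamma^2)R^2/2}.$$
Choose the largest $j$ for which the right side is at most $N$. Consecutive values of the right side have bounded ratio, so $e^{J^2/2}\ge c(N/R)^{\theta(\gamma)}$. Thus $\mathsf C(\mu^N)\ge cR^{-6}N^{\theta(\gamma)}$, and $R^2\le C\log N$. ∎

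**Remark.** In this example $|F(x)|=\gamma|x|$. The process $(|X_t|)$ therefore has the same law as for the linear system $F(x)=\gamma x$, whose constant is bounded. Neither the stationary distribution nor a radial Lyapunov function can tell the best case from the worst.

### 3.3 Application to Quantized Feedback and to Convex Switching Regions

**Model specifications.** Consider the unstable scalar plant $X_{t+1}=\lambda X_t+u_t+w_{t+1}$, with $\lambda>1$ and $u_t=-\lambda\,\mathsf q(X_t)$. Let $\mathsf q$ be a logarithmic quantizer, as in Elia and Mitter (2001). Precisely, $\mathsf q$ is odd, and
$$\mathsf q(x)=(1+\gamma/\lambda)\eta^j\quad\text{on }[\eta^j,\eta^{j+1}),\qquad j\in\mathbb Z,\qquad \eta=\frac{\lambda+\gamma}{\lambda-\gamma}.$$
The closed loop $F(x)=\lambda(x-\mathsf q(x))$ satisfies $|F(x)|\le\gamma|x|$.

**Corollary 9.** *For this system,*
$$\limsup_{N\to\infty}\frac{\log\mathsf C(\mu^N)}{\log N}\ge\frac{\gamma^2}{1+2\gamma^2},\qquad
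\liminf_{N\to\infty}\frac{\log\mathsf C(\mu^N)}{\log N}\ge\frac{\gamma^2}{\eta^2(1+2\gamma^2)}.$$

*Proof.* At $R=\eta^j$, Proposition 7 applies with $J=\gamma R-\lambda\delta$. By (14), $\mathsf C(\mu^N)\ge e^{(\gamma^2-o(1))R^2/2}$ as soon as $N\ge e^{(1+2\gamma^2+o(1))R^2/2}$. Consecutive values of $R^2$ have ratio $\eta^2$. ∎

Large jumps need not be harmful in higher dimension. The next theorem covers polyhedral switching between contractive modes, such as $F(x)=\gamma\operatorname{sign}(x^{(1)})\,x$.

**Theorem 10.** *Consider an SLDS with finitely many regions. Suppose that each region either is contained in $\mathcal B_\varrho$ and has $\|A_j\|_2\le L$, or is convex and has $\|A_j\|_2\le\gamma$. Then $\mathsf C(\mu^N)\le C\log^CN$ for $N\ge3$, where $C$ may also depend on the partition.*

*Proof.* Take a bridge $\mathbb B$ of length $k$. Let $\Sigma$ record the region of every state, together with the values of those states that lie in regions of the first kind. Given $\Sigma$, each remaining state $x_u$ ranges over a convex set $D_u$. This set is its region, intersected with $S$ if $u=k-1$.

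Only finitely many sets $D_u$ can occur, so we can choose $a_u\in D_u$ with $|a_u|\le C$. For the fixed states, including the endpoints, put $a_u=x_u$. Let $B_u$ be the matrix active at time $u$, and set
$$y_u=x_u-a_u,\qquad d_u=y_u-B_{u-1}y_{u-1},\qquad e_u=a_u-B_{u-1}a_{u-1}.$$
Then $|B_uy_u|\le\gamma|y_u|$ and $|e_u|\le C$ for all $u$.

The conditional density on $\prod D_u$ is proportional to $e^{-H}$, where $H=\frac12\sum_{u=1}^k|d_u+e_u|^2$. The Hessian of $H$ is at least $(1-\gamma)^2$ times the identity. By the Bakry–Émery criterion on a convex set (see Ledoux, 2001), the conditional law satisfies the Poincaré inequality and Gaussian concentration with constant $(1-\gamma)^{-2}$.

We next bound the conditional second moments. Fix $u_0$, and put $\omega_u=(1+\varepsilon)^{-|u-u_0|}$. Define
$$\langle v,v'\rangle=\sum_u\omega_u\mathbb E[v_u\cdot v'_u\mid\Sigma],$$
with associated norm $\|\cdot\|$. Since $D_u$ is convex and contains $a_u$, the divergence theorem gives $\mathbb E[y_u\cdot\nabla_uH\mid\Sigma]\le n$. Multiply by $\omega_u$ and sum to get
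$$\langle d+e,\ d+f\rangle\le n\sum_u\omega_u,\qquad f_u=(1-\omega_{u-1}/\omega_u)B_{u-1}y_{u-1}.$$

We have $\|d\|\ge(1-\gamma\sqrt{1+\varepsilon})\|y\|$ and $\|f\|\le2\varepsilon\|y\|$. Choose $\varepsilon=\varepsilon(\gamma)$ so small that $\|y\|\le C\|d\|$ and $\|f\|\le\|d\|/2$. Then $\frac12\|d\|^2-\frac32\|e\|\|d\|\le C$, and $\|e\|\le C$. Hence $\|y\|\le C$, and so $\mathbb E[|x_{u_0}|^2\mid\Sigma]\le C$.

Gaussian concentration now gives $\mathbb B(Q_R\mid\Sigma)\ge1/2$ for $R=C\sqrt{\log k}\ge r_k$. Consequently, for any constant $m$,
$$\mathbb E[(G-m)^2\mid\Sigma]\le5\operatorname{Var}(G\mid\Sigma)+4\,\mathbb E[(G-m)^2\chi_{Q_R}\mid\Sigma].$$
Average over $\Sigma$, and apply the conditional Poincaré inequality and Lemma 5. This gives (9) with $\beta=\ell^C$ and $s=0$. Propositions 4 and 3, with $\ell=\lceil c_0^{-1}\log N\rceil$, finish the proof. ∎

## 4. Independent Sampling from the Stationary Distribution

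Put $\kappa=(1-\gamma^2)/\gamma^2$ and $\tau=\min\{1,(1+\kappa)/2\}$. By (2) and Lemma 1,
$$\nu(|m|\ge v)\le C(1+v)^{n+2}e^{-\kappa v^2/2}\qquad(v\ge0).\tag{17}$$
Direct calculation gives
$$(\tau^2-\kappa)_+=(1-\tau)^2,\qquad\frac{(1-\tau)^2}{2(1-\tau)^2+\kappa}=\theta(\bar\gamma).\tag{18}$$

**Lemma 11.** *For $R\ge2$ and bounded Lipschitz $G$,*
$$\operatorname{Var}_{\mu_\pi}G\le R^Ce^{(1-\tau)^2R^2/2}\,\mu_\pi(|\nabla G|^2)+R^Ce^{-\kappa R^2/2}(\operatorname{osc}G)^2.$$

*Proof.* Let $\varphi_m$ denote $\mathcal N(m,I_n)$ and $u_m$ the uniform law on $m+\mathcal B_{1/R}$. We use the same symbols for their densities. Since $u_m\le CR^n\varphi_m$,
$$(u_m(G)-\varphi_m(G))^2\le CR^n\operatorname{Var}_{\varphi_m}G.$$
Use the Gaussian Poincaré inequality, and translate $u_0$ to $u_m$. For $|m|\le R$ this gives
$$\varphi_m\big((G-u_0(G))^2\big)\le CR^n\varphi_m(|\nabla G|^2)+2R^2\int_0^1u_{tm}(|\nabla G|^2)\,dt.$$
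Integrate against $\nu$, using (17) for $|m|>R$. It remains to prove, for all $t\in[0,1]$ and all $y$, that
$$\int_{|m|\le R}u_{tm}(y)\,\nu(dm)\le R^Ce^{(1-\tau)^2R^2/2}f_\pi(y).\tag{19}$$

Suppose $t\ge\tau$ and $u_{tm}(y)>0$. Then $|y-m|\le(1-\tau)R+1/R$, so $u_{tm}(y)\le CR^ne^{(1-\tau)^2R^2/2}\varphi_m(y)$. Integration gives (19).

Suppose $t<\tau$ and $u_{tm}(y)>0$. Then $|y|\le\tau R+1/R$ and $|m|\ge(|y|-1/R)/\tau$. By (17), the left side of (19) is at most $R^Ce^{-\kappa|y|^2/(2\tau^2)}$. By (4), its ratio to $f_\pi(y)$ is at most $R^Ce^{(\tau^2-\kappa)_+R^2/2}$. Now use (18). ∎

**Theorem 12.** *Under (2), $\mathsf C(\mu_\pi^{\otimes N})\le CN^{\theta(\bar\gamma)}\log^CN$ for all $N\ge3$. If $\gamma>1/\sqrt2$, there is an SLDS with modes $\pm\gamma I_n$ for which*
$$\limsup_{N\to\infty}\frac{\log\mathsf C(\mu_\pi^{\otimes N})}{\log N}=\frac{(2\gamma^2-1)^2}{1+(2\gamma^2-1)^2}.$$

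*Proof.* *Upper bound.* Let $\beta$ and $s$ be the two coefficients in Lemma 11. Let $h$ be $(a,b)$-Lipschitz with $b\le1$, and let the subscript $i$ refer to integration in the $i$-th sample. By (F4), $\operatorname{Ent}_ie^h\le e\,\mathbb E_i[e^h]\operatorname{Var}_ih$. Also $\mathbb E_i[e^h]\le e^{h+1}$. Tensorization of entropy therefore gives
$$\operatorname{Ent}e^h\le C(\beta a^2+Nsb^2)\,\mathbb Ee^h.$$
For large $N$, choose $R$ by $N=e^{(2(1-\tau)^2+\kappa)R^2/2}$. By (18), (7) holds with $K=N^{\theta(\bar\gamma)}\log^CN$. Apply Proposition 3.

*Lower bound.* As before, we let the mode depend on the first coordinate and reduce to $n=1$. Now $\kappa<\tau^2<1$. Define
$$F(x)=\begin{cases}\gamma|x|,&\gamma|x|\in\bigcup_{j\ge2}[j!,\ j!+1],\\-\gamma|x|,&\text{otherwise.}\end{cases}$$
Since $|F(x)|=\gamma|x|$, the chain $(|X_t|)$ is the same as in the linear case. Under $\nu$, the variable $|m|$ is therefore distributed as $|\mathcal N(0,1/\kappa)|$.

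Let $r=j!\to\infty$. Then $\nu([r,\infty))=e^{-(\kappa+o(1))r^2/2}$, and the rest of $\nu$ lies below $(j-1)!+1=o(r)$. Since $\kappa+(1-\tau)^2=\tau^2$, we obtain
$$\alpha:=\mu_\pi([\tau r,\infty))=e^{-(\kappa+o(1))r^2/2},\qquad q:=\mu_\pi([\tau r-1,\tau r])\le e^{-(\tau^2+o(1))r^2/2}.$$

Fix a small $\varepsilon>0$, and take $N=\lfloor e^{(2\tau^2-\kappa-\varepsilon)r^2/2}\rfloor$. Then $N\alpha\to\infty$ and $Nq=o(\sqrt{N\alpha})$. Let $W$ count the samples in $[\tau r,\infty)$, and let $D$ count those in $[\tau r-1,\tau r]$.

With $k=c\sqrt{N\alpha}$, (F3) and Markov's inequality show that both sets in (16) have measure at least $1/4$. A point of one differs from a point of the other by at least 1 in at least $k$ coordinates. By (F2),
$$\mathsf C(\mu_\pi^{\otimes N})\ge c\sqrt{N\alpha}=e^{(\tau^2-\kappa-\varepsilon/2+o(1))r^2/2}.$$
Let $\varepsilon\downarrow0$ and use (18). ∎

**Remark.** Theorem 1.2 of Wang and Wang (2016) gives a log-Sobolev inequality for $\nu*\mathcal N(0,I_n)$ whenever $\nu(e^{\lambda|m|^2/2})<\infty$ for some $\lambda>1$. By (17), it applies when $\gamma<1/\sqrt2$, so $\mathsf C(\mu_\pi^{\otimes N})$ is then bounded. For $\gamma>1/\sqrt2$, Theorem 12 shows that the stationary T-E inequality of Naeem and Pajic (2022a) cannot in general be strengthened to $T_2$.

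## 5. Conclusion and Discussion

Stability does not give a switched system dimension-free Euclidean concentration, but it fixes the worst-case rate of deterioration. The exponent is $\theta(\gamma)$ for one trajectory and $\theta((2\gamma^2-1)_+)$ for independent samples. Both are below $1/2$. The lower bounds concern the worst Lipschitz observable, and do not prevent particular observables, such as average rewards, from concentrating better.

Three questions remain. We have not optimized the logarithmic factors or the dependence on the state dimension. We do not know whether the constant in Theorem 10 is bounded. We also do not know whether $\mathsf C(\mu_\pi^{\otimes N})$ is always bounded at the critical value $\gamma=1/\sqrt2$.
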